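\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,xspace}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\fh}{\texttt{FlyHash}\xspace}
\newcommand{\fbf}{\texttt{FBF}\xspace}
\newcommand{\fnn}{\texttt{FlyNN}\xspace}
\newcommand{\knnc}{\texttt{$k$NNC}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bM}{\mathsf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\title{Beyond Nearest Neighbors with a Colony of Fruit-Flies:\\
Optimal Learning from Semi-Random Data}
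\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \fnn classifier stores each class in a fly Bloom filter, and was proposed as a way to emulate nearest neighbor classification in federated learning. We show that it can do far better than the classifier it emulates. Suppose that each of $D$ discrete features is random with a small constant probability, and that an adversary who sees the random features chooses the others. We prove that the unmodified \fnn, with enough neurons of $s$ inputs each, then learns every DNF of width $s$, of any size, from $e^{(\kappa+o(1))s}\ln D$ examples. The constant $\kappa$ is explicit, and no learner has a smaller one. Nearest neighbor rules need $\Omega(\binom Ds)$ examples. We also prove a polylogarithmic mistake bound on adversarial streams, and give a one-round, differentially private federated protocol whose sample size and communication are logarithmic in $D$, however the data are split. These results follow from a compression theorem with the same optimal exponent: every decision list of width $s$ has one sublist of $e^{(\kappa+o(1))s}$ terms that approximates it under all such distributions at once.
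\end{abstract}

\section{Introduction}

The olfactory circuit of the fruit-fly has become a source of simple learning algorithms. Each Kenyon cell sums a handful of inputs, and only the most excited cells fire; this is the \fh of \citet{DSN17}. An output neuron weakens its synapses from the cells that fire, so that its response measures novelty; this is the Fly Bloom Filter (\fbf) of \citet{DSSN18}. \citet{RS22} keep one \fbf per class and predict the least novel class. Their classifier, \fnn, is trained in one pass, and the filters of different parties merge exactly, which suits federated learning (FL).

They prove that \fnn agrees with the $k$-nearest neighbor classifier (\knnc) when the classes have a margin and the test point, drawn from a permutation invariant distribution, is close to its neighbors. They leave open what holds without these assumptions. They also give a private version that transmits only a few filter entries, and study its accuracy experimentally.

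Any guarantee obtained by comparison with \knnc inherits its sensitivity to irrelevant features. But an \fbf does not compare whole points. A neuron with $s$ inputs records whether one combination of $s$ feature values has been seen in a class, and a single unseen combination can rule out a wrong class. The difficulty lies with the correct class. A point with $D$ features has $\binom Ds$ combinations, and \emph{all} of them should have been seen before. For worst-case data this takes $\Omega(\binom Ds)$ examples. We show that a little randomness in the features makes the dependence on $D$ logarithmic, for classes of arbitrary shape.

Our contributions are the following.
\begin{itemize}
\item We prove a compression theorem for decision lists that holds simultaneously for all semi-random distributions (Theorem~\ref{th:compress}). \citet{LWZ20} proved such a theorem for the uniform distribution, up to an unspecified constant in the exponent. We find the exact constant $\kappa$; for uniform bits, $e^\kappa=4$.
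\item We bound the error of \fnn without permutation invariance or a global margin (Theorem~\ref{th:iid}), and bound its mistakes on streams with arbitrary drift (Theorem~\ref{th:stream}).
\item We give a private one-round FL protocol in which the number of transmitted neurons does not depend on $D$, and prove its accuracy for every split of the data (Theorem~\ref{th:fl}).
\item We show that no learner improves on $\kappa$, in samples or in bits (Theorem~\ref{th:lower}), and that every nearest neighbor rule needs $\Omega(\binom Ds)$ examples (Proposition~\ref{pr:knn}).
\end{itemize}

We analyze \fnn in \S\ref{sec:flynn} and present the federated protocol in \S\ref{sec:fl}. The lower bounds are in \S\ref{sec:lower}, related work in \S\ref{sec:related}, and limitations in \S\ref{sec:limit}.

\section{The \fnn Classifier on Semi-Random Data}\label{sec:flynn}

Write $[k]=\{1,\dots,k\}$. A point $\bx\in[q]^D$ has $D$ features with $q\ge2$ values each, and labels lie in $[L]$. A \emph{pattern} is a set of pairs $(i,a)\in[D]\times[q]$ with at most one pair for each feature $i$. Its \emph{width} is its cardinality. We identify $\bx$ with the pattern $\{(i,\bx[i]):i\in[D]\}$, and with the indicator vector of that pattern in $\{0,1\}^d$, where $d=qD$. This is the one-hot code.

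A DNF of width $s$ is a family of patterns of width at most $s$. It is true at $\bx$ if $\bx$ contains one of them. A decision list orders the patterns, and its value depends on the first one contained in $\bx$. Throughout, $1\le s\le D$.

\subsection{\fnn Algorithm: Training and Inference}

We recall the algorithm of \citet{RS22}. The rows of $\bM\in\{0,1\}^{m\times d}$ are independent and uniform among the $P=\binom ds$ vectors with $s$ ones. The hash $h(\bx)\in\{0,1\}^m$ marks the $\rho$ largest entries of $\bM\bx$. We break ties uniformly at random, independently for each example. Class $l$ has a filter $\bw_l$, initially all ones. A training example $(\bx,y)$ multiplies the entries of $\bw_y$ marked by $h(\bx)$ by $\gamma\in[0,1)$. The prediction at $\bx$ is the smallest label that minimizes the novelty $\bw_l^\top h(\bx)$.

Let $\pi=\binom Ds/P$. For $\delta\in(0,1)$, we say that \fnn is \emph{$\delta$-configured} if
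\begin{equation}\label{eq:config}
m\ge 12P\ln(16PL/\delta),\qquad \pi m/4\le\rho\le\pi m/2 .
\end{equation}
In asymptotic statements we take the smallest such $m$.

\subsection{Semi-Random Features and Compression}

Fix $0<p\le1/q$. The \emph{noise pattern} $W\sim\cW_p$ treats the features independently. It assigns each of the $q$ values with probability $p$, and leaves the feature unassigned with probability $1-qp$.

\begin{defi}
A distribution $\nu$ on $[q]^D$ is \emph{$p$-semi-random} if $\bx\sim\nu$ can be coupled with $W\sim\cW_p$ so that $W\subseteq\bx$ always. A distribution $\mu$ is \emph{$(p,\Delta)$-semi-random} if $\mu\le e^\Delta\nu$ for some such $\nu$.
\end{defi}

\begin{remark}
An arbitrary distribution becomes $p$-semi-random if each feature is independently replaced by a uniform value with probability $qp$. The class contains every source in which each value has probability at least $p$ given the preceding features \citep{SV86}, and it is closed under mixtures.

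A permutation invariant distribution whose points use each value at least $pD$ times is covered with $\Delta=q\ln(D+1)$. Indeed, it is a mixture of uniform distributions on type classes, and a type class has probability at least $(D+1)^{-q}$ under the corresponding product distribution. Every distribution is covered with $\Delta=D\ln q$.
\end{remark}

Put $b=1-(q-1)p$. For $\theta,\xi\in(0,1)$, define
\begin{equation}\label{eq:defs}
K_\theta=\frac{b^\theta}{1-(1-p)^\theta},\qquad
T(\xi)=\min_{0<\theta<1}\big(K_\theta^{\,s}\,\xi^{-\theta}\big)^{\frac1{1-\theta}},\qquad
\kappa=\inf_{0<\theta<1}\frac{\ln K_\theta}{1-\theta}.
\end{equation}
None of these depends on $D$. The proofs for this subsection are in Appendix~\ref{app:compress}.

\begin{lemma}[Size of $T$]\label{lem:T}
We have
\[
1\le T(\xi)\le\Big(\frac{e^2}{p}\Big(1+\ln\frac1p+\frac1s\ln\frac1\xi\Big)\Big)^{s}.
\]
If $p,q$ are fixed, $s\to\infty$ and $\ln(1/\xi)=o(s)$, then $T(\xi)=e^{(\kappa+o(1))s}$. For $q=2$ and $p=1/2$, we have $e^\kappa=4$.
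\end{lemma}

Let $\cA$ be a list of patterns. Given $W$, call a pattern $B$ \emph{useful after $\cA$} if $W\cup B$ is a pattern and contains no entry of $\cA$. Let $v(B\mid\cA)$ be the probability of this event for $W\sim\cW_p$. It cannot increase as $\cA$ grows, and it is zero if $B$ occurs in $\cA$. It does not depend on the data distribution.

\begin{theorem}[Compression]\label{th:compress}
Let $\xi\in(0,1)$, $T=T(\xi)$ and $v_0=\xi/T$. All listed patterns, and all patterns $B$ below, have width at most $s$.
\begin{enumerate}
\item[(a)] Let $c\ge1$. If $v(A_i\mid A_1,\dots,A_{i-1})\ge v_0/c$ for all $i\in[r]$, then $r\le cT$.
\item[(b)] Every list $\cA=(A_1,\dots,A_r)$ has a set $\cE(\cA)$ of exceptional noise patterns, with $\Pr(W\in\cE(\cA))\le\xi$, such that the following holds for all $W\notin\cE(\cA)$, all $\bx\supseteq W$ and all $0\le i\le r$. If $\bx$ contains some $B$ with $v(B\mid A_1,\dots,A_i)<v_0$, then $\bx$ contains one of $A_1,\dots,A_i$.
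\item[(c)] Every list $\cB$ has a sublist $\cA$ of at most $T$ entries such that, for all $W\notin\cE(\cA)$ and all $\bx\supseteq W$, the first entry of $\cB$ contained in $\bx$, if there is one, belongs to $\cA$.
\end{enumerate}
\end{theorem}

Thus, with probability at least $1-\xi$, the two decision lists are identical on \emph{every} completion of the noise. Part (b) also gives, for every list $\cA$ and every $(p,\Delta)$-semi-random $\mu$,
\begin{equation}\label{eq:halo}
\mu\{\bx:\ \bx\text{ contains some $B$ with }v(B\mid\cA)<v_0\text{, but no entry of }\cA\}\le e^\Delta\xi .
\end{equation}

\subsection{Analysis of \fnn}

We replace the margin between the classes by a condition on a single point, and allow this condition to fail. The proofs are in Appendix~\ref{app:flynn}.

\begin{defi}
The \emph{rivals} of a label $y$ are the labels $l<y$ if $\gamma=0$, and all labels $l\ne y$ if $\gamma>0$. An example $(\bx,y)$ is \emph{ambiguous} for a training set if, for some rival $l$, every width-$s$ pattern in $\bx$ is contained in a training point of class $l$.
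\end{defi}

So an unambiguous point can be told apart from each rival class by some $s$ features. Different points may use different features.

\begin{theorem}[Error of \fnn]\label{th:iid}
Draw $n$ training examples and a test example $(\bx,y)$ independently from a distribution on $[q]^D\times[L]$ whose feature marginal is $(p,\Delta)$-semi-random. Let \fnn be $\delta$-configured, and put $T=T(\delta e^{-\Delta}/(4L))$. If
\[
n\ge\frac{24\,L\,T\ln(4\rho/\delta)}{(1-\gamma)\,\delta},
\]
then $\Pr(\hat y_{\mathrm{FlyNN}}\ne y)\le\Pr((\bx,y)\text{ is ambiguous})+\delta$.
\end{theorem}

\begin{remark}[DNFs]\label{rem:dnf}
Let the label be $2$ where a width-$s$ DNF is true and $1$ elsewhere, and let $\gamma=0$. Then no example is ambiguous. For $\Delta=0$ and fixed $p,q$, \fnn therefore reaches expected error $1/s$ with $e^{(\kappa+o(1))s}\ln D$ examples, whatever the number of terms.

If \emph{every} class were a width-$s$ DNF, a bound with $p^{-2s}$ in place of $T$ would be elementary: a pattern in $\bx$, joined with a term that $\bx$ satisfies, has probability at least $p^{2s}$. Compression is needed for the optimal exponent, and for classes with no such description, such as the negative class of a DNF.
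\end{remark}

\begin{remark}[Real features]
Let the features lie in $[0,1]$, each with conditional density at least $\alpha$ given the preceding ones. Quantizing into $q$ equal bins gives $p=\alpha/q$ and $\Delta=0$. Let $S^l$ be the training points of class $l$. A point is unambiguous if, for every rival $l$,
\[
\max_{|J|=s}\ \min_{\bx'\in S^l}\|\bx[J]-\bx'[J]\|_\infty>1/q .
\]
Exchanging the maximum and the minimum gives the $\ell_\infty$ nearest neighbor distance. For fixed $s,\alpha,L,\delta,\gamma$, the sample size is $O((q\ln q)^s\ln(qD))$. Merely occupying the bins of $s$ known features takes $q^s$ examples.
\end{remark}

The examples need not be identically distributed, or even independent.

\begin{theorem}[Mistakes on a stream]\label{th:stream}
Let $n\ge2$, and let $W_1,\dots,W_n\sim\cW_p$ be independent. An adversary sees all of them and chooses points $\bx_t\supseteq W_t$ and labels $y_t$, without seeing the random choices of \fnn. In round $t$, a $(1/n)$-configured \fnn predicts $y_t$ and then trains on $(\bx_t,y_t)$. Its expected number of mistakes on examples that are unambiguous for their predecessors is
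\[
O\Big(\frac{L\,T(1/n)\,s\ln(d)\ln(\rho n)}{1-\gamma}\Big),
\]
with an absolute implied constant. For fixed $s,p,q,L,\gamma$, this is polylogarithmic in $n$ and $D$.
\end{theorem}

\section{Federated Learning via Pruned \fnn}\label{sec:fl}

Let the training set be split into $S_1,\dots,S_\tau$ among $\tau$ parties. The product of their filters is the filter of the pooled data \citep{RS22}, so Theorem~\ref{th:iid} already applies to non-private FL. However, those filters have $m\ge\binom ds$ entries. Theorem~\ref{th:compress} lets each party prune its filter to $O(T)$ neurons. Since usefulness does not depend on the data distribution, a party can do this with no knowledge of what the others hold.

Fix $\delta\in(0,1)$ and privacy parameters $\epsilon\in(0,1]$ and $\beta\in(0,1/e]$. Put
\[
\xi=\frac{\delta e^{-\Delta}}{4L\tau},\quad T=T(\xi),\quad v_0=\frac\xi T,\quad
\Lambda=\ln\frac{12L\tau(d+1)^s}{\delta},\quad R=\lceil2\Lambda\rceil,\quad
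\epsilon_0=\frac{\epsilon}{3\ln(1/\beta)}.
\]
The test $\textsc{Useful}(B,\cA)$ estimates $v(B\mid\cA)$ from $O(\Lambda/v_0)$ fresh draws of $W$, and compares the estimate with $3v_0/4$. We call it \emph{correct} unless it returns false when $v\ge v_0$ or true when $v<v_0/2$. By the Chernoff bound, it is incorrect with probability at most $e^{-2\Lambda}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Private federated training and inference with pruned filters.}\label{alg:fl}
\SetKwProg{Proc}{}{:}{}
\Proc{\textnormal{\textbf{Train}, run by each party $t$ for each class $l$}}{
$\cA\gets$ the empty list\;
\For{$R$ passes over all width-$s$ patterns $B$, in a fixed order}{
  \If{$|\cA|+1\le2T$ and $\textnormal{\textsc{Useful}}(B,\cA)$}{
    $c\gets$ number of class-$l$ points of $S_t$ that contain $B$ but no entry of $\cA$\;
    Append $B$ to $\cA$ with probability $e^{-\epsilon_0c}/2$\;
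  }
}
Broadcast $\cA^t_l\gets\cA$\;
}
\Proc{\textnormal{\textbf{Infer}$(\bx)$, run locally by any party}}{
Reject class $l$ if, for every $t\in[\tau]$, $\bx$ contains an entry of $\cA^t_l$\;
\Return the smallest label that is not rejected, or $1$ if there is none\;
}
\end{algorithm}

In Algorithm~\ref{alg:fl}, $e^{-\epsilon_0c}$ is the \fbf weight of a neuron that has fired $c$ times, so the decay rate serves as the privacy parameter.

There is also a \emph{pure variant}, for which we set $\epsilon_0=\epsilon$. Let $\mathrm{cov}^t_l(\cA)$ count the class-$l$ points of $S_t$ that contain an entry of $\cA$. Consider the lists of width-$s$ patterns with $v(A_i\mid A_1,\dots,A_{i-1})\ge v_0$ for all $i$. The pure variant draws $\cA^t_l$ from these lists with probability proportional to $\exp(\Lambda|\cA|-\epsilon\,\mathrm{cov}^t_l(\cA))$.

In this section the rivals of $y$ are the labels $l<y$, and two datasets are neighbors if one is obtained from the other by adding an example. The proof of the next theorem is in Appendix~\ref{app:fl}.

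\begin{theorem}[Private one-round FL]\label{th:fl}\leavevmode
\begin{enumerate}
\item[(a)] Each party's message is $(\epsilon,\beta)$-differentially private in Algorithm~\ref{alg:fl}, and $(\epsilon,0)$-differentially private in the pure variant. This needs no assumption on the data.
\item[(b)] Each party sends one message of at most $2LTs\lceil\log_2(d+1)\rceil$ bits. Inference takes $O(L\tau Ts)$ feature comparisons and no communication. Algorithm~\ref{alg:fl} trains in time polynomial in $d^s$, $|S_t|$ and $T/\xi$.
\item[(c)] Let the pooled training set and the test example be drawn as in Theorem~\ref{th:iid}. Let the split be an arbitrary function of the training set. If
\[
n\ge\frac{96\,L\,\tau\,T\Lambda}{\epsilon_0\,\delta},
\]
then both variants satisfy $\Pr(\hat y\ne y)\le\Pr((\bx,y)\text{ is ambiguous})+\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Non-IID parties]
Only the pooled distribution is assumed to be semi-random. A party may hold a single class, a single region of the feature space, or nothing. The parties use independent coins, so each party's privacy holds even if all the others collude.
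\end{remark}

\section{Optimality and Comparison to \knnc}\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}[The exponent $\kappa$ is optimal]\label{th:lower}
Fix $q\ge2$, $0<p\le1/q$ and $\zeta>0$. For all large enough $s$ and all $D\ge e^{2\kappa s}$, there is a $p$-semi-random distribution on $[q]^D$ with the following property. Any learner that has expected error at most $1/s$ on every width-$s$ DNF needs at least $e^{(\kappa-\zeta)s}\ln D$ examples, even if it knows the distribution. Any scheme that describes every width-$s$ DNF to this accuracy needs at least as many bits, even with shared randomness.
\end{theorem}

Together with Remark~\ref{rem:dnf}, this shows that the minimax sample complexity is $e^{(\kappa+o(1))s}\ln D$ in this range of $D$, and that \fnn attains it. A pattern takes $O(s\ln d)$ bits, so the exponent in Theorem~\ref{th:compress} is optimal too. So is the exponent of the message length in Theorem~\ref{th:fl} when $\tau=e^{o(s)}$, as one sees by giving all the data to one party. If also $1/\epsilon_0=e^{o(s)}$, privacy and federation leave the exponent of the sample size unchanged.

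Call a classifier \emph{distance-based} if its prediction depends only on its own coins, the training labels, and the Hamming distances from the test point to the training points. On binary data this includes \knnc with any $k$, any distance weighting, and the $\ell_1$, $\ell_2$ or $\ell_\infty$ metric.

\begin{prop}\label{pr:knn}
Let the features be uniform bits, and let the label be the parity of $s$ of them. Every distance-based classifier with $n\le\binom Ds/8$ examples has expected error at least $1/4$.
\end{prop}

This parity is a width-$s$ DNF. For fixed $s$ and fixed accuracy, \fnn needs $O(\ln D)$ examples and \knnc needs $\Omega(D^s)$. For $s=\lceil\log_2D\rceil$, the two bounds are $D^{2+o(1)}$ and $D^{\Omega(\ln D)}$.

\section{Related Work}\label{sec:related}

Earlier theory of the fly's representation treats it as a locality sensitive hash \citep{DSN17,DSSN18,RS22}, or as a basis for local averaging \citep{DT20,Sin24}. The rates in the latter works are governed by the ambient dimension or that of a data manifold. Semi-random data have full dimension. On one-hot inputs, \fnn with $\gamma=0$ is essentially the $n$-tuple classifier of \citet{BB59}, and a single filter runs the elimination algorithm of \citet{Val84}. \citet{FYYZ25} show that elimination learns CNFs exactly from logarithmically many uniform solutions, under local lemma conditions and bounded clause intersections. We learn approximately and do not restrict the formula. Without assumptions on the distribution, width-$s$ DNFs need $\Omega(\binom Ds)$ examples \citep{EHKV89}. The mistake bound of Winnow \citep{Lit88} is logarithmic in $D$ but linear in the number of terms.

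DNF sparsification was introduced by \citet{GMR13} and improved by \citet{LZ19}. The closest result to Theorem~\ref{th:compress} is due to \citet{LWZ20}: under the uniform distribution, $(2+\frac1s\log\frac1\xi)^{O(s)}$ terms of a width-$s$ decision list suffice. It does not transfer to our setting by a change of measure, because semi-random densities can be as large as $e^{\Omega(D)}$. We take from that work the idea of terms that remain useful after a mild random restriction, which \citet{Ros21} also uses. The bound of \citet{LWZ20} on the expected number of useful terms corresponds to the endpoint $\theta=1$ of our Lemma~\ref{lem:kraft}. They then apply hypercontractivity. We instead bound a fractional moment of the usefulness probabilities, using a multi-valued version of a classical inequality for monotone events \citep[Chapter~2]{Gri99}. The use of a short list to control a large family, as in Theorem~\ref{th:compress}(b), resembles the container method \citep{BMS15,ST15}.

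The semi-random model follows \citet{SV86} and \citet{BS95}. \citet{HRS20} use bracketing for online and private learning when the density is bounded relative to a reference measure. \citet{BBFM12} learn intersection-closed classes in one round by exchanging closures, which here would be the unpruned filters. \citet{BF26} privately learn decision lists from centralized data with an arbitrary distribution. Our privacy proof for Algorithm~\ref{alg:fl} adapts the set cover argument of \citet{GLMRT10}, and the pure variant is an instance of the exponential mechanism \citep{MT07}.

\section{Limitations \& Future Work}\label{sec:limit}

The gains are in samples, mistakes and communication. Training still takes about $d^s$ time, and the unpruned \fnn needs at least $\binom ds$ neurons. Our results concern one-hot or quantized inputs, and we report no experiments.

The error bounds hold for arbitrary labels, but label noise can make most points ambiguous, so we do not claim Bayes consistency. We do not know an efficient sampler for the pure variant. We also do not know whether the factor $\tau$ in the sample size of Theorem~\ref{th:fl} is necessary.

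\begin{thebibliography}{99}\small
\bibitem[Balcan et~al.(2012)]{BBFM12} M.-F. Balcan, A. Blum, S. Fine and Y. Mansour. Distributed learning, communication complexity and privacy. \emph{COLT}, 2012.
\bibitem[Balogh et~al.(2015)]{BMS15} J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 2015.
\bibitem[Bledsoe and Browning(1959)]{BB59} W. W. Bledsoe and I. Browning. Pattern recognition and reading by machine. \emph{Eastern Joint Computer Conference}, 1959.
\bibitem[Blum and Spencer(1995)]{BS95} A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. \emph{J. Algorithms}, 1995.
\bibitem[Bun and Fang(2026)]{BF26} M. Bun and W. Fang. Privately learning decision lists and a differentially private Winnow. arXiv:2602.07370, 2026.
\bibitem[Dasgupta et~al.(2017)]{DSN17} S. Dasgupta, C. F. Stevens and S. Navlakha. A neural algorithm for a fundamental computing problem. \emph{Science}, 2017.
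\bibitem[Dasgupta et~al.(2018)]{DSSN18} S. Dasgupta, T. C. Sheehan, C. F. Stevens and S. Navlakha. A neural data structure for novelty detection. \emph{PNAS}, 2018.
\bibitem[Dasgupta and Tosh(2020)]{DT20} S. Dasgupta and C. Tosh. Expressivity of expand-and-sparsify representations. arXiv:2006.03741, 2020.
\bibitem[Ehrenfeucht et~al.(1989)]{EHKV89} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 1989.
\bibitem[Feng et~al.(2025)]{FYYZ25} W. Feng, X. Yang, Y. Yu and Y. Zhang. Learning CNF formulas from uniform random solutions in the local lemma regime. arXiv:2511.02487, 2025.
\bibitem[Gopalan et~al.(2013)]{GMR13} P. Gopalan, R. Meka and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. \emph{Computational Complexity}, 2013.
\bibitem[Grimmett(1999)]{Gri99} G. Grimmett. \emph{Percolation}. Second edition, Springer, 1999.
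\bibitem[Gupta et~al.(2010)]{GLMRT10} A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. \emph{SODA}, 2010.
\bibitem[Haghtalab et~al.(2020)]{HRS20} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis of online and differentially private learning. \emph{NeurIPS}, 2020.
\bibitem[Littlestone(1988)]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem[Lovett et~al.(2020)]{LWZ20} S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. \emph{STOC}, 2020. arXiv:1909.10658.
\bibitem[Lovett and Zhang(2019)]{LZ19} S. Lovett and J. Zhang. DNF sparsification beyond sunflowers. \emph{STOC}, 2019.
\bibitem[McSherry and Talwar(2007)]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
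\bibitem[Ram and Sinha(2022)]{RS22} P. Ram and K. Sinha. Federated nearest neighbor classification with a colony of fruit-flies. \emph{AAAI}, 2022. arXiv:2112.07157.
\bibitem[Rossman(2021)]{Ros21} B. Rossman. Shrinkage of decision lists and DNF formulas. \emph{ITCS}, 2021.
\bibitem[Santha and Vazirani(1986)]{SV86} M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{J. Comput. Syst. Sci.}, 1986.
\bibitem[Saxton and Thomason(2015)]{ST15} D. Saxton and A. Thomason. Hypergraph containers. \emph{Invent. Math.}, 2015.
\bibitem[Sinha(2024)]{Sin24} K. Sinha. Non-parametric classification via expand-and-sparsify representation. \emph{NeurIPS}, 2024.
\bibitem[Valiant(1984)]{Val84} L. G. Valiant. A theory of the learnable. \emph{Commun. ACM}, 1984.
\end{thebibliography}

\appendix

\section{Analysis of Compression}\label{app:compress}

\subsection{Preliminaries \& notation}

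For $\theta\in(0,1)$, put $\lambda=1-(1-p)^\theta$, so that $K_\theta=b^\theta/\lambda$. We have $\theta p\le\lambda\le p\le b\le1$. Hence $\cW_\lambda$ is well defined, and
\begin{equation}\label{eq:K}
1\le K_\theta\le\frac1{\theta p}.
\end{equation}
The expression minimized in \eqref{eq:defs} tends to infinity at both ends of $(0,1)$, so its minimum is attained. We write $\Pr_p$ and $\Pr_\lambda$ for probabilities under $\cW_p$ and $\cW_\lambda$.

\begin{lemma}\label{lem:down}
If a family $\cD$ of patterns is closed under taking subsets, then $\Pr_\lambda(\cD)\ge\Pr_p(\cD)^\theta$.
\end{lemma}

\begin{proof}
We use induction on the number of features. With no features, the two probabilities are both $0$ or both $1$.

Otherwise, split $\cD$ according to whether the first feature is unassigned or has value $a\in[q]$. This gives families $\cD_*$ and $\cD_a\subseteq\cD_*$ on the remaining features, all closed under subsets. Let $u_*\ge u_a$ be their probabilities under $\cW_p$. By induction, it suffices to prove
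\[
(1-q\lambda)u_*^\theta+\lambda\sum_au_a^\theta\ \ge\ \Big((1-qp)u_*+p\sum_au_a\Big)^\theta .
\]
This is trivial if $u_*=0$. Otherwise put $g_a=(u_a/u_*)^\theta\in[0,1]$. The claim becomes
\[
1-q\lambda+\lambda\sum_ag_a\ \ge\ \Big(1-qp+p\sum_ag_a^{1/\theta}\Big)^\theta .
\]
The left side is affine in $(g_a)$. The right side is convex, since it is a weighted $\ell_{1/\theta}$ seminorm of $(1,g_1,\dots,g_q)$. So it suffices to check the vertices of $[0,1]^q$.

At a vertex with $j$ zeros, the claim reads $1-j\lambda\ge(1-jp)^\theta$. Equivalently, $\psi(jp)\ge j\psi(p)$, where $\psi(u)=1-(1-u)^\theta$. This holds for every integer $0\le j\le q$, because $\psi$ is convex on $[0,1]$ and $\psi(0)=0$.
\end{proof}

\begin{lemma}[Fractional moment]\label{lem:kraft}
Let $A_1,\dots,A_r$ be patterns of width at most $s$, with repetitions allowed. Put $v_i=v(A_i\mid A_1,\dots,A_{i-1})$. Then $\sum_iv_i^\theta\le K_\theta^{\,s}$ for every $\theta\in(0,1)$.
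\end{lemma}

\begin{proof}
Let $\cD_i$ be the family of patterns $V$, on the features not used by $A_i$, such that $V\cup A_i$ contains none of $A_1,\dots,A_{i-1}$. It is closed under subsets. On each feature used by $A_i$, the noise $W\sim\cW_p$ is unassigned or agrees with $A_i$ with probability $b$. Therefore $v_i=b^{|A_i|}\Pr_p(\cD_i)$.

Now draw $W'\sim\cW_\lambda$. The event that the $i$th entry is the first one contained in $W'$ has probability
\[
\lambda^{|A_i|}\,{\Pr}_\lambda(\cD_i)\ \ge\ \lambda^{|A_i|}\,{\Pr}_p(\cD_i)^\theta
\ =\ K_\theta^{-|A_i|}v_i^\theta\ \ge\ K_\theta^{-s}v_i^\theta ,
\]
by Lemma~\ref{lem:down} and \eqref{eq:K}. These events are disjoint, so their probabilities sum to at most $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:T}}

\begin{proof}
The bound $T\ge1$ follows from \eqref{eq:K}. Put $\ell=\ln(1/p)+\frac1s\ln(1/\xi)$ and $\theta=1/(1+\ell)$. By \eqref{eq:K},
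\[
\frac{\ln T}{s}\le\ln\frac1{\theta p}+\frac{\theta}{1-\theta}\Big(\ln\frac1\theta+\ell\Big)
=\ln\frac{1+\ell}{p}+\frac{\ln(1+\ell)}{\ell}+1\le\ln\frac{1+\ell}p+2 .
\]
We always have $\ln T\ge\kappa s$. If $\ln(1/\xi)=o(s)$, then $\limsup(\ln T)/s\le(\ln K_\theta)/(1-\theta)$ for each fixed $\theta$, which proves the asymptotic formula.

For uniform bits, $\ln K_\theta=-\ln(2^\theta-1)$. This function is convex, vanishes at $\theta=1$, and has derivative $-\ln4$ there. Hence $\kappa=\ln4$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:compress}}

\begin{proof}
Let $\theta$ attain the minimum in \eqref{eq:defs}. Then $K_\theta^{\,s}=T^{1-\theta}\xi^\theta=Tv_0^\theta$.

(a) Lemma~\ref{lem:kraft} gives $r(v_0/c)^\theta\le Tv_0^\theta$, so $r\le c^\theta T\le cT$.

(b) For $0\le i\le r$, let the block $\mathcal H_i$ list all patterns $B$ of width at most $s$ with $v(B\mid A_1,\dots,A_i)<v_0$. Form the long list
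\[
\mathcal H_0,\ A_1,\ \mathcal H_1,\ A_2,\ \dots,\ A_r,\ \mathcal H_r .
\]
Let $\cE(\cA)$ consist of those $W$ for which some entry of some block is useful after its predecessors in the long list. If $v_j$ is the probability of this event for the $j$th block entry, then $v_j<v_0$ by monotonicity. Applying Lemma~\ref{lem:kraft} to the long list gives
\[
\Pr(W\in\cE(\cA))\le\sum_jv_j\le v_0^{1-\theta}\sum_jv_j^\theta\le v_0^{1-\theta}\,Tv_0^\theta=\xi .
\]
Suppose that $\bx\supseteq W$ contains an entry of $\mathcal H_i$ and none of $A_1,\dots,A_i$. Then the first entry $C$ of the long list contained in $\bx$ is a block entry. The set $W\cup C\subseteq\bx$ is a pattern, and it contains no earlier entry. Thus $W\in\cE(\cA)$.

(c) Scan $\cB$ in order, and retain an entry $B$ exactly when $v(B\mid\text{the entries retained so far})\ge v_0$. By (a), the resulting list $\cA$ has at most $T$ entries. Let $W\notin\cE(\cA)$ and $\bx\supseteq W$. If $\bx$ contains a discarded entry, then by (b) it contains an earlier, retained one. So the first entry contained in $\bx$ is retained.
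\end{proof}

\section{Analysis of \fnn Learning Theoretic Properties}\label{app:flynn}

\subsection{The hash}

View each row of $\bM$ as an $s$-subset of $[D]\times[q]$. Call $\bM$ \emph{balanced} if each of the $P$ possible rows occurs between $m/(2P)$ and $3m/(2P)$ times.

\begin{lemma}\label{lem:hash}
Under \eqref{eq:config}, $\bM$ is balanced with probability at least $1-\delta/8$. For each balanced $\bM$, the following hold.
\begin{enumerate}
\item[(i)] Only rows contained in $\bx$ are marked in $h(\bx)$, and each of them is marked with probability at least $1/6$.
\item[(ii)] Fix a training set, its hashes, and an unambiguous $(\bx,y)$. With probability at least $1-\delta/16$ over $h(\bx)$, either $\bw_y^\top h(\bx)\ge1$ or \fnn predicts $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Chernoff bound, balance fails with probability at most $2Pe^{-m/(12P)}\le\delta/8$.

The rows contained in $\bx$ are exactly those where $\bM\bx$ takes its largest possible value $s$. For balanced $\bM$, their number is between $\pi m/2\ge\rho$ and $3\pi m/2\le6\rho$. So $h(\bx)$ marks a uniformly random $\rho$-subset of them. This proves (i).

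For each rival $l$, some width-$s$ pattern $B\subseteq\bx$ lies in no training point of class $l$. By (i), all rows equal to $B$ still have weight $1$ in $\bw_l$. None of them is marked in $h(\bx)$ with probability at most $(5/6)^{m/(2P)}\le\delta/(16L)$. Outside these events, every rival has novelty at least $1$. If $\bw_y^\top h(\bx)<1$, then $y$ beats all its rivals. When $\gamma=0$, its novelty is an integer and hence is $0$, so no larger label is chosen either.
\end{proof}

\subsection{Proof of Theorem~\ref{th:iid}}

\begin{proof}
Put $\xi=\delta e^{-\Delta}/(4L)$ and $a=\delta/(4LT)$. Call a width-$s$ pattern $B$ \emph{rare for $l$} if $\Pr(y=l,\ B\subseteq\bx)<a$. Apply Theorem~\ref{th:compress}(c) to a list of all patterns rare for $l$, obtaining a sublist $\cA_l$ with at most $T$ entries. The points that contain a rare pattern but no entry of $\cA_l$ have probability at most $e^\Delta\xi$. Therefore
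\[
\Pr(y=l,\ \bx\text{ contains a pattern rare for }l)\le Ta+e^\Delta\xi=\frac{\delta}{2L}.
\]
Summing over $l$, the test point contains a pattern rare for its own class with probability at most $\delta/2$.

Condition on a balanced $\bM$, on a test example with no such pattern, and on $h(\bx)$. Let $j$ be a marked row. By Lemma~\ref{lem:hash}(i), each training example independently has label $y$ and marks $j$ with probability at least $a/6$. Hence $\E\,\bw_y[j]\le(1-(1-\gamma)a/6)^n$. By Markov's inequality,
\[
\Pr\big(\bw_y^\top h(\bx)\ge1\big)\le\rho\,e^{-(1-\gamma)an/6}\le\delta/4 .
\]
By Lemma~\ref{lem:hash}, the probability that the test example is unambiguous and misclassified is at most $\delta/2+\delta/4+\delta/8+\delta/16<\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stream}}

\begin{proof}
Put $\xi=1/n$, $T=T(\xi)$ and $k=\lceil6\ln(\rho n)/(1-\gamma)\rceil$. Call round $t$ \emph{fresh} if $\bx_t$ contains a width-$s$ pattern $B_t$ that lies in fewer than $k$ earlier points with label $y_t$.

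Fix the stream and a balanced $\bM$. In a round that is not fresh, the novelty of the correct class has expectation at most $\rho(1-(1-\gamma)/6)^k\le1/n$. By Markov's inequality and Lemma~\ref{lem:hash}, the rounds that are neither fresh nor ambiguous contribute at most $1+\frac1{16}+\frac18<2$ expected mistakes, including the case of unbalanced $\bM$. It remains to count the fresh rounds.

Let $Z$ be the maximum of $|\{t:W_t\in\cE(\cA)\}|$ over all lists $\cA$ of at most $T$ width-$s$ patterns. There are at most $(d+1)^{sT}$ such lists, and each count is binomial with mean at most $1$. Jensen's inequality gives
\[
\E Z\le\ln\E e^Z\le sT\ln(d+1)+e-1 .
\]

For the analysis only, select each round independently with probability $1/k$. Call a fresh round $t$ \emph{isolated} if it is selected, and no earlier selected point with label $y_t$ contains $B_t$. Each fresh round is isolated with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$.

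Let $t_1<\dots<t_r$ be the isolated rounds of one class. In the reversed list $(B_{t_r},\dots,B_{t_1})$, the first entry contained in $\bx_{t_i}$ is $B_{t_i}$. Let $\cA$ be the sublist given by Theorem~\ref{th:compress}(c). For every $i$, either $B_{t_i}$ belongs to $\cA$ or $W_{t_i}\in\cE(\cA)$. The patterns $B_{t_i}$ are distinct, so $r\le T+Z$. Hence the expected number of fresh rounds is at most $ekL(T+\E Z)$, which is of the stated order.
\end{proof}

\section{Analyses for Algorithm~\ref{alg:fl}}\label{app:fl}

\subsection{Proof of Theorem~\ref{th:fl}(a) and (b)}

\begin{proof}
Let $S_t'$ be $S_t$ with one more example $(\bx,l)$. Only the list $\cA^t_l$ is affected.

In the pure variant, adding the example multiplies each weight by a factor in $[e^{-\epsilon},1]$. The same is then true of the normalizing constant. This gives $(\epsilon,0)$-privacy.

For Algorithm~\ref{alg:fl}, fix the coins of \textsc{Useful}, which are independent of the data. The message is then determined by the sequence of decisions to append or not. Call a decision \emph{exposed} if $\bx$ contains the current $B$ but no entry of the current list. Given the same past, an unexposed decision has the same distribution under both datasets. An exposed decision $i$ appends with some probability $a_i\le1/2$ under $S_t$, and with probability $a_i'=e^{-\epsilon_0}a_i$ under $S_t'$.

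At most one exposed decision appends. So every possible sequence of decisions satisfies
\[
e^{-\epsilon_0}\le\frac{\Pr_{S_t'}(\text{sequence})}{\Pr_{S_t}(\text{sequence})}
\le\prod_i\frac{1-a_i'}{1-a_i}\le\exp\Big(2\epsilon_0\sum_ia_i\Big),
\]
where $i$ runs over the exposed decisions that do not append.

Consider the running product $\prod_i(1-a_i')^{-1}$, set to zero once an exposed decision appends. Under $S_t'$ it is a nonnegative martingale that starts at $1$. The probability that it ever exceeds $1/\beta$ is therefore at most $\beta$. Outside this event, $\sum_ia_i\le e^{\epsilon_0}\ln(1/\beta)$. Since $\epsilon_0\le1/3$ and $2e^{1/3}<3$, the likelihood ratio is then at most $e^\epsilon$. This proves $(\epsilon,\beta)$-privacy in both directions.

For (b), every list has at most $2T$ entries, by construction or by Theorem~\ref{th:compress}(a). An entry consists of $s$ indices from $[d]$, and one more symbol suffices for padding. Training makes at most $LRd^s$ visits. Each visit requires one count and $O(\Lambda T/\xi)$ draws of $W$.
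\end{proof}

\subsection{Proof of Theorem~\ref{th:fl}(c)}

\begin{proof}
Call $\cA^t_l$ \emph{good} if both of the following hold:
\begin{enumerate}
\item[(G1)] $v(B\mid\cA^t_l)<v_0$ for every width-$s$ pattern $B$ that lies in no class-$l$ point of $S_t$;
\item[(G2)] $\mathrm{cov}^t_l(\cA^t_l)\le4T\Lambda/\epsilon_0$.
\end{enumerate}

\emph{Step 1: for any data, all lists are good with probability at least $1-\delta/4$.}

Consider Algorithm~\ref{alg:fl}. Since $R\le e^\Lambda$, the number of visits over all parties and classes is at most $L\tau Rd^s\le\delta e^{2\Lambda}/12$. So all tests are correct except with probability $\delta/12$. In that case the condition $|\cA|+1\le2T$ never excludes a pattern that passes the test, by Theorem~\ref{th:compress}(a) with $c=2$.

If the tests are correct and $B$ violates (G1), then $B$ passed the test at all $R$ of its visits. Each time it had count $0$ and was not appended. This happens for some $t,l,B$ with probability at most $L\tau d^s2^{-R}\le\delta/12$.

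A visit with count greater than $2\Lambda/\epsilon_0$ appends with probability at most $e^{-2\Lambda}$. Except with probability $\delta/12$, no such visit appends. The coverage is the sum of the counts of the at most $2T$ appended patterns, so (G2) follows.

Now consider the pure variant. If a list violates (G1), append the first offending pattern. The result is an allowed list with the same coverage and $e^\Lambda$ times the weight, and this map is injective. So (G1) fails with probability at most $e^{-\Lambda}$.

There are at most $e^{T\Lambda}$ allowed lists, each of length at most $T$, and the empty list has weight $1$. So (G2) fails with probability at most $e^{T\Lambda}e^{T\Lambda-4T\Lambda}\le e^{-\Lambda}$. Finally, $2L\tau e^{-\Lambda}\le\delta/4$.

\emph{Step 2: the correct class is rarely rejected.}

Any $L\tau$ lists of at most $2T$ width-$s$ patterns define a set $G=\{(\bx,y):y\text{ is rejected at }\bx\}$. There are at most $e^{2L\tau T\Lambda}$ such sets. By the Chernoff bound, a fixed $G$ of probability greater than $\delta/4$ contains at most $n\delta/8$ training examples with probability at most $e^{-n\delta/32}\le e^{-3L\tau T\Lambda}$. Except with probability $e^{-\Lambda}\le\delta/4$, this happens for no such $G$.

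A training example that lies in the actual set $G$ is covered, in particular, by the list of the party that holds it. If all lists are good, there are at most $4L\tau T\Lambda/\epsilon_0\le n\delta/8$ such examples. So, outside the failure events above, the test example lies in $G$ with probability at most $\delta/4$.

\emph{Step 3: the rivals are rejected.}

The test point is independent of the lists. Applying \eqref{eq:halo} to all $L\tau$ lists, it lies in one of their exceptional sets with probability at most $L\tau e^\Delta\xi=\delta/4$.

Suppose that it lies in none of them, that it is unambiguous, and that the lists are good. For each $l<y$, some width-$s$ pattern $B\subseteq\bx$ lies in no class-$l$ point of any party. By (G1), $v(B\mid\cA^t_l)<v_0$ for every $t$. Hence $\bx$ contains an entry of every $\cA^t_l$, and $l$ is rejected. If also $(\bx,y)\notin G$, the prediction is $y$. The four failure probabilities add up to $\delta$.
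\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
The adversary will steer the point to one leaf of a large tree, and the label at each leaf will be given by a separate unknown feature. We may assume $\zeta<\kappa$.

\emph{Step 1: another formula for $\kappa$.} For $z>0$, put
\[
g(z)=(1+z)\ln(1+z)-z\ln z,\qquad \varphi(z)=-\ln b-z\ln(1-p).
\]
The function $g$ is increasing and strictly concave, with $g'(z)=\ln(1+1/z)$. Solving $g'=\theta\varphi'$ gives
\begin{equation}\label{eq:dual}
\ln K_\theta=\max_{z>0}\,\big(g(z)-\theta\varphi(z)\big)\qquad(0<\theta\le1).
\end{equation}
In particular, $g-\varphi$ has maximum $\ln(b/p)\ge0$ at $z_0=(1-p)/p$. It tends to $-\infty$ as $z\to\infty$, so it has a largest root $z_*\ge z_0$.

By \eqref{eq:dual}, $\ln K_\theta\ge(1-\theta)\varphi(z_*)$ for all $\theta$. If $qp<1$, then $b>p$ and $z_*>z_0$, and equality holds at $\theta=g'(z_*)/\varphi'\in(0,1)$. If $qp=1$, then $z_*=z_0=q-1$ and $K_1=1$, and the derivative of $\ln K_\theta$ at $\theta=1$ is $-\varphi(z_*)$. In both cases,
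\[
\kappa=\varphi(z_*)=g(z_*)>0 .
\]

\emph{Step 2: the tree.} We will choose integers $N>r\ge1$ and $H\ge1$ with $rH\le s-1$. Take a complete tree of depth $H$ with $F=\binom Nr$ children per internal node. Each internal node owns $N$ features, disjoint from those of other nodes. Its children correspond to the $r$-subsets $J$ of these features.

Given $W$, call the edge to the child $J$ \emph{open} if $W$ has a completion in which, among the features of the node, exactly those in $J$ have value $1$. An edge is open with probability
\[
u=b^r(1-p)^{N-r}=e^{-r\varphi(z)},\qquad z=N/r-1 .
\]
Different nodes use disjoint parts of $W$, so the nodes joined to the root by open edges form a Galton--Watson tree with mean offspring $Fu$. Let $\sigma$ be the probability that this tree reaches depth $H$, and put $Q=u^{-H}$.

If $qp<1$, choose a rational $z\in(z_0,z_*)$ with $\varphi(z)>\kappa-\zeta/3$. Then $g(z)>\varphi(z)$. Since $\binom{(1+z)r}{r}=e^{rg(z)-O(\ln r)}$, we can fix $r$ and $N=(1+z)r$, independent of $s$, with $Fu>1$. Take $H=\lfloor(s-1)/r\rfloor$. A Galton--Watson tree with mean offspring greater than $1$ survives with positive probability, so $\sigma$ is bounded below by a positive constant. The tree owns at most $NF^H\le Ne^{\kappa s}$ features.

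If $qp=1$, take $r=s-1$, $N=qr$ and $H=1$. Then $Q=e^{\kappa(s-1)}$. Here $\sigma$ is the probability that a $\mathrm{Binomial}(qr,1/q)$ variable equals $r$, which is $\Theta(s^{-1/2})$.

In both cases, for all large $s$, we have
\[
Q\ge e^{(\kappa-\zeta/2)s},\qquad \sigma\ge8q/s,
\]
and $D_0\ge D/2$ features lie outside the tree.

\emph{Step 3: the distribution and the targets.} Draw $W$. If some leaf is joined to the root by open edges, let $\Omega$ be the first such leaf. Set to $1$ the unassigned features in the sets $J$ along its path. Whether or not $\Omega$ exists, set all other unassigned tree features to $2$. Fill the unassigned features outside the tree uniformly and independently.

The resulting $\bx$ is $p$-semi-random. Its outside features are uniform and independent of the tree. Also, $\Pr(\Omega=\omega)\le u^H=1/Q$ for each leaf $\omega$.

Let $A_\omega$ be the pattern that gives value $1$ to the $rH$ features in the sets $J$ along the path to $\omega$. If $\Omega=\omega$, then $\bx$ contains $A_\omega$. It contains no other $A_{\omega'}$, as one sees at the node where the two paths separate.

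Choose an outside feature $I_\omega$ uniformly and independently for each leaf. Let the target $f_I$ be the DNF with terms $A_\omega\cup\{(I_\omega,1)\}$. It has width at most $s$. On the event $\Omega=\omega$, it is true exactly when $\bx[I_\omega]=1$.

\emph{Step 4: one classifier fits few targets.} Fix a classifier $f$. For a leaf with $\Pr(\Omega=\omega)>0$ and an outside feature $i$, put
\[
e_\omega(i)=\Pr\big(f(\bx)\ne\mathbf 1\{\bx[i]=1\}\ \big|\ \Omega=\omega\big).
\]
For $i\ne j$ we have $e_\omega(i)+e_\omega(j)\ge\frac2q(1-\frac1q)\ge\frac1q$. Call $\omega$ \emph{solved} if $e_\omega(I_\omega)<1/(2q)$. Over the choice of $I$, leaves are solved independently, each with probability at most $1/D_0$.

Put $w_\omega=Q\Pr(\Omega=\omega)\in[0,1]$, so that $\sum_\omega w_\omega=\sigma Q$. If $f$ has error at most $\sigma/(4q)$, then the unsolved leaves have total probability at most $\sigma/2$. In that case $Y:=\sum_{\omega\text{ solved}}w_\omega\ge\sigma Q/2$.

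Since $D_0^{\,w}-1\le wD_0$ for $w\in[0,1]$, we have $\E D_0^{\,Y}\le\prod_\omega(1+w_\omega)\le e^{\sigma Q}$. Once $\ln D_0\ge4$, Markov's inequality gives
\[
\Pr_I\big(f\text{ has error at most }\sigma/(4q)\big)\le e^{\sigma Q}D_0^{-\sigma Q/2}\le D_0^{-\sigma Q/4}.
\]

\emph{Step 5: counting.} Fix all coins of the learner, including those used in prediction, and the $n$ unlabeled training points. These are independent of $I$. The learner's output is now one of at most $2^n$ classifiers, one for each sequence of labels.

A learner with expected error at most $1/s\le\sigma/(8q)$ has error at most $\sigma/(4q)$ with probability at least $1/2$. Hence $2^nD_0^{-\sigma Q/4}\ge1/2$. A description of at most $n$ bits allows at most $2^{n+1}$ classifiers once the coins are fixed, so the same argument applies. In both cases, for large $s$,
\[
n\ge\frac{\sigma Q}{4}\log_2D_0-2\ge e^{(\kappa-\zeta)s}\ln D .\qedhere
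\]
\end{proof}

\subsection{Proof of Proposition~\ref{pr:knn}}

\begin{proof}
Write bits and labels as $\pm1$, and let $y=\chi_J(\bx)=\prod_{j\in J}\bx[j]$ with $|J|=s$. Let $\bm z_i$ be the coordinatewise product of the test point $\bx$ and the training point $\bx_i$. The $\bm z_i$ are uniform, and are independent of each other and of $\bx$. The classifier sees the pairs $(H_i,\ y\chi_J(\bm z_i))$, where $H_i$ counts the negative entries of $\bm z_i$.

By symmetry, $\phi(H_i):=\E[\chi_J(\bm z_i)\mid H_i]$ equals the average of $\chi_{J'}(\bm z_i)$ over all $s$-subsets $J'$. The parities are orthonormal, so $\E\,\phi(H_i)^2=1/\binom Ds$.

Compare the observations with a null experiment in which the training labels are independent fair signs. Given $y$, one pair has $\chi^2$-divergence $\E\,\phi(H_i)^2$ from the null. So the $n$ pairs have Kullback--Leibler divergence at most $n/\binom Ds\le1/8$ from it. By Pinsker's inequality, the total variation distance is at most $1/4$. In the null experiment the prediction is independent of the fair sign $y$, and has error $1/2$. The true error is therefore at least $1/4$.
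\end{proof}

\end{document}
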